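# On random shifts for the rank-one approximation of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shifted Symmetric Higher Order Power Method (SS-HOPM) can converge to a spurious eigenvector even when the tensor is nearly rank-one. We ask whether the shift alone can prevent this. No constant shift can, but we show that independent random shifts from an arcsine law do. For almost every symmetric tensor with at least three modes, shifts drawn from the arcsine law on $[-R,B]$, with $B$ in the usual convergent range, act as an exact threshold. From every start that is not an eigenvector, the iterates converge with probability one to a local maximum with eigenvalue above $R$. If there is none, they are dense in the sphere. In particular, one law of shifts finds the principal eigenvector of a rank-one tensor with generic noise, up to a noise level that does not depend on the dimension. Finally, for an even number of modes, we determine which atomless laws in the stable range of shifts succeed for small noise. They are exactly those whose logarithmic potential is constant near zero.

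## 1. Introduction

The best symmetric rank-one approximation of a symmetric tensor $\mathcal A$ is found by optimizing the generalized Rayleigh quotient $\mathcal Ax^m$ over the unit sphere. The problem arises in blind source separation and in polynomial optimization, and it is NP-hard [7]. A standard method is SS-HOPM, which Kolda and Mayo [12] showed to converge to an eigenvector when the shift is large enough. The limit may be any local maximum.

O'Hara [15] studied this method for a rank-one tensor with noise, $\lambda a^{\otimes m}+\mathcal E$, and proposed to use the shift as a filter. For small noise the principal eigenvector is stable for shifts down to about $-\lambda/2$, while spurious eigenvectors may be unstable there. His experiment favors small and negative shifts. He proved global progress toward $a$ for $\mathcal E=0$ and left the noisy case open.

Later guarantees are of two kinds. Some give convergence to an eigenvector, as with the adaptive shift of [13], or to a second-order critical point from almost every start, as in [11]. They do not distinguish between local maxima. Others treat Gaussian noise and a random start, and require a signal-to-noise ratio that grows polynomially with the dimension [14, 17]. At any constant ratio, the expected number of spurious local maxima is exponential in the dimension [2].

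We ask whether O'Hara's filter can be made exact. Can a sequence of shifts, chosen without looking at the iterates, reject every spurious eigenvector and keep the principal one? If so, which sequences do this? In Section 3 we describe SS-HOPM with random shifts near an eigenvector. In Section 4 we prove that arcsine shifts select exactly the local maxima above a prescribed level (Theorem 2). In Section 5 we apply this to approximately-rank-one tensors (Theorem 3) and show that a flat potential is necessary (Theorem 4).

Several ideas come from earlier work. Arcsine step sizes are known to accelerate gradient descent on quadratics [10, 16]. Altschuler and Parrilo [1] extended this to separable convex functions by combining the constancy of the arcsine potential with martingales. We use the same two tools for a different purpose, namely to cancel the attraction of unwanted maxima. Shifts have been treated as controls for matrix eigenvalue algorithms [6], and random step sizes have been used to avoid saddle points [3]. Almost sure global convergence can also be obtained by restarts, or by adding state-dependent random vectors to the iterates [5, 8]. Here nothing is added to the iterates. The only randomness is one scalar per step, and every eigenvector remains fixed up to sign.

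## 2. Background and notation

Throughout, $\mathcal A$ is a real symmetric tensor with $m\ge3$ modes and dimension $n\ge2$. We write $|\cdot|$ for the 2-norm and $\mathbb S$ for the unit sphere, and we put $f(x)=\mathcal Ax^m$. An *eigenpair* $(p,\mu)$ satisfies $\mathcal Ap^{m-1}=\mu p$ with $p\in\mathbb S$. The eigenvectors are the critical points of $f$ on $\mathbb S$, and $\mu=f(p)$. A *principal* eigenvector is one with the largest $|\mu|$. As in [12],

$$\beta(\mathcal A)=(m-1)\max_{x\in\mathbb S}\|\mathcal Ax^{m-2}\|_2 .$$

We use SS-HOPM in the form given in [15], with a new shift at every step:

$$x_{k+1}=F_{\alpha_k}(x_k),\qquad F_\alpha(x)=\frac{\mathcal Ax^{m-1}+\alpha x}{|\mathcal Ax^{m-1}+\alpha x|}. \tag{2.1}$$

The $\alpha_k$ are independent, with a common compactly supported law $\nu$. A shift is *admissible* if it lies in the support of $\nu$. The *potential* of $\nu$ is

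$$U(z)=\mathrm E\log|z+\alpha| .$$

The *arcsine law* on $[-R,B]$ is the law of $\frac{B-R}2+\frac{B+R}2\cos\phi$, with $\phi$ uniform on $[0,\pi]$. Its potential is classical (see, e.g., [1]):

$$U(z)=\log\frac{B+R}4+\operatorname{arccosh}\max\Big\{1,\frac{|2z+B-R|}{B+R}\Big\}. \tag{2.2}$$

So $U$ equals its minimum on all of $[-B,R]$ and is strictly increasing on $[R,\infty)$.

Let $(p,\mu)$ be an eigenpair. Let $K$ be the restriction of $(m-1)\mathcal Ap^{m-2}$ to $p^\perp$, with eigenvalues $\kappa_i$ and orthonormal eigenvectors $e_i$. The Hessian of $f$ on $\mathbb S$ at $p$ is $m(K-\mu)$. For $y\in p^\perp$, write $y_i=e_i^Ty$, and let $Q(y)$ be the projection of $\binom{m-1}2\mathcal Ap^{m-3}y^2$ onto $p^\perp$.

We give the point $x=(p+y)/|p+y|$ the *coordinate* $y$. Expanding $\mathcal A(p+y)^{m-1}$ gives $|p+y|\,\mathcal Ax^{m-1}=h(y)p+g(y)$, where $g(y)\perp p$ and

$$h(y)=\mu+O(|y|^2),\qquad g(y)=Ky+Q(y)+O(|y|^3).$$

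Hence $F_\alpha(x)$, multiplied by the sign of $h(y)+\alpha$, has coordinate

$$y'=\frac{g(y)+\alpha y}{h(y)+\alpha}=y+\frac{v(y)}{h(y)+\alpha},\qquad v(y)=(K-\mu)y+O(|y|^2). \tag{2.3}$$

The linearization multiplies $y_i$ by $\rho_i=(\kappa_i+\alpha)/(\mu+\alpha)$, and

$$\mathrm E\log|\rho_i|=U(\kappa_i)-U(\mu). \tag{2.4}$$

We call $\mathcal A$ *regular* if, at every eigenpair,

* the numbers $\mu,\kappa_1,\dots,\kappa_{n-1}$ are distinct, and
* $e_j^TQ(e_i)\ne0$ whenever $i\neq j$.

The critical points of a regular tensor are nondegenerate, so there are finitely many.

**Lemma 1.** *Let $N\subset\mathbb R$ be a Borel null set. Almost every $\mathcal A$ is regular and has no eigenvalue in $N$.*

*Proof.* The pairs $(\mathcal A,p)$ with $p$ an eigenvector of $\mathcal A$ form a vector bundle over $\mathbb S$. Each fiber has codimension $n-1$ in the space of tensors, so the bundle has the same dimension as that space. In an orthonormal basis containing $p$, the quantities $\mu$, $K$ and the restriction of $\mathcal Ap^{m-3}$ to $p^\perp$ involve disjoint sets of entries, all unconstrained in the fiber. So the pairs that violate one of the conditions form a null set in each fiber, and hence in the bundle. The image of this set under the smooth map $(\mathcal A,p)\mapsto\mathcal A$ is null. ∎

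An *ascent interval* is a compact interval $J\subset(0,\infty)$ of positive length such that $(m-1)\mathcal Ax^{m-2}+\alpha I$ is positive definite for all $x\in\mathbb S$ and $\alpha\in J$. Any compact interval of positive length above $\beta(\mathcal A)$ qualifies.

**Lemma 2** (see [9, 12]). *Let $\alpha$ lie in an ascent interval. Then $f(F_\alpha(x))>f(x)$ unless $x$ is an eigenvector. At every eigenpair, $\mu+\alpha>0$ and $\kappa_i+\alpha>0$.*

*Proof.* The function $f(x)+m\alpha|x|^2/2$ is convex on the unit ball, and $F_\alpha(x)$ is its normalized gradient. Convexity gives the first claim. The second follows from $(m-1)\mu+\alpha>0$, $\alpha>0$ and the definiteness of $K+\alpha$. ∎

We use four standard facts from probability [4]: the martingale convergence theorem, the maximal inequality for nonnegative supermartingales, Lévy's zero-one law, and the conditional Borel–Cantelli lemma. The last states that, almost surely, infinitely many of a sequence of adapted events occur if and only if the sum of their conditional probabilities diverges. The letters $c$ and $C$ denote positive constants that may depend on $\mathcal A$ and $\nu$.

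## 3. Structure of the iteration near an eigenvector

We distinguish two kinds of eigenvector. An eigenvector is *high* if $\mu+\alpha>0$ for all admissible $\alpha$, and $U(\kappa_i)<U(\mu)$ whenever $\kappa_i<\mu$. It is *low* if the following three conditions hold.

* **(L1)** There is an open interval $I$, containing $\mu$ and every $\kappa_i<\mu$, on which $U$ is constant. The shift $-z$ is admissible for every $z\in I$.
* **(L2)** $U\ge U(\mu)$ on a neighborhood of $[\min\kappa_i,\max\kappa_i]$.
* **(L3)** $\nu$ has a positive continuous density near $-\mu$.

For arcsine shifts these will be the eigenvectors with $\mu>R$ and $\mu<R$, respectively. Let us first give a condition for attraction.

**Lemma 3.** *Suppose that $U(\kappa_i)<U(\mu)$ for all $i$, and that $\Pr(|\mu+\alpha|\le t)\le Ct$ for all $t>0$. Suppose also that $m$ is even or $p$ is high. Then from every start close enough to $p$, with probability at least $1/2$, the distance from $x_k$ to $\{p,-p\}$ tends to zero geometrically. If $p$ is high, then $x_k\to p$ on this event.*

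*Proof.* If $p$ is high, nearby iterates do not change sign. If $m$ is even, $F_\alpha(-x)=-F_\alpha(x)$. In both cases (2.3) may be iterated.

We have $\mathrm E|\rho_i|^{1/2}<\infty$, and $\mathrm E\log|\rho_i|<0$ by (2.4). So there are $\theta\in(0,1/2)$ and $q<1$ with $\mathrm E|\rho_i|^\theta\le q$ for all $i$. Put $V(y)=\sum_i|y_i|^\theta$.

If $|\mu+\alpha|\ge|y|^{1/2}$, then (2.3) gives $y_i'=\rho_iy_i+O(|y|^{3/2})$. The complementary event has probability $O(|y|^{1/2})$. Fix $q'\in(q,1)$. For small $\delta$ and $V(y)\le\delta$,

$$\mathrm E\min\{V(y'),1\}\le qV(y)+O(|y|^{3\theta/2})+O(|y|^{1/2})\le q'V(y).$$

Thus $q'^{-k}\min\{V,1\}$, evaluated along the orbit and stopped when $V$ first exceeds $\delta$, is a nonnegative supermartingale. If initially $V\le\delta/2$, it is stopped with probability at most $1/2$. Otherwise it is almost surely bounded, which gives geometric convergence. ∎

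In the rest of this section and in Theorem 1 we make the following assumption.

> **(S)** The tensor $\mathcal A$ is regular, $\nu$ has no atoms, and the support of $\nu$ contains an ascent interval $J$.

If $x$ is not an eigenvector, then $\alpha\mapsto F_\alpha(x)$ is defined everywhere and injective. So under (S), an orbit that does not start at an eigenvector almost surely never lands on one.

Next we treat high eigenvectors that are not local maxima. We need escape from every nearby point, including points on the stable manifold of a particular shift. The reason it holds is that the stable manifold bends as the shift varies.

**Lemma 4.** *Let $p$ be high and not a local maximum. For every sufficiently small $\delta$ there is $c>0$ such that, from every start with $0<|y|<\delta$, the orbit reaches the set $\{\delta\le|y|\le C\delta\}$ with probability at least $c$. The constant $C$ does not depend on $\delta$.*

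*Proof.* Write $y=u+s$, where $u$ collects the coordinates with $\kappa_i>\mu$ and $s$ those with $\kappa_i<\mu$. Since $\mu+\alpha$ is bounded above and away from zero, we have $y_i'=\rho_iy_i+O(|y|^2)$ and $|y'|\le C|y|$. So it suffices to reach $|y|\ge\delta$. Choosing $\theta$, $q$ and $V$ for the coordinates of $s$ as in Lemma 3, we get, for some $\gamma>0$,

$$|u'|\ge(1+2\gamma)|u|-C|y|^2,\qquad \mathrm E\,V(s')\le qV(s)+C|y|^{2\theta}.$$

Define $Z=V(s)/|u|^{\theta/2}$, with $Z=\infty$ if $u=0$.

*Step 1: escape when $Z$ is small.* Suppose $Z\le\eta$ and $|y|<\delta$. Since $|s|^\theta\le V(s)$,

$$|y|^2\le(\delta+\eta^{2/\theta})|u|,\qquad |y|^{2\theta}\le\delta^\theta V(s)+|u|^{2\theta}.$$

Fix $\eta$ small. For all small $\delta$ it follows that

$$|u'|\ge(1+\gamma)|u|,\qquad \mathrm E\,Z'\le Z+C|u|^{3\theta/2}.$$

Stop the orbit when $Z>\eta$ or $|y|\ge\delta$. Until then $|u|$ grows geometrically. So the stopping time is finite, and the terms $C|u|^{3\theta/2}$ sum to $O(\delta^{3\theta/2})\le\eta/4$. Adding $\eta/4$ to $Z$ and subtracting the partial sums gives a nonnegative supermartingale. If initially $Z\le\eta/4$, the orbit therefore stops with $Z>\eta$ with probability at most $1/2$. Otherwise it reaches $|y|\ge\delta$.

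*Step 2: making $Z$ small.* If $Z>\eta/4$, then $|u|\le L|s|^2$, where $L$ does not depend on $\delta$. Write $s=\epsilon\xi$ and $u=\epsilon^2\zeta$, with $|\xi|=1$ and $|\zeta|\le L$. Then $Z=V(\xi)/|\zeta|^{\theta/2}$. Put $t=1/(\mu+\alpha)$ and $c_i=\kappa_i-\mu$, so that $\rho_i=1+tc_i$. As $\epsilon\to0$, the step (2.3) converges uniformly on compact sets to

$$\xi_i'=\rho_i\xi_i,\qquad \zeta_j'=\rho_j\zeta_j+t\,e_j^TQ(\xi). \tag{3.1}$$

Fix $j$ with $c_j>0$. Write $e_j^TQ(\xi)=\sum_{i,l}Q_{il}\xi_i\xi_l$, summing over indices with $c_i,c_l<0$, and define

$$\Gamma_t(\xi)=\sum_{i,l}\frac{Q_{il}\,\xi_i\xi_l}{c_i+c_l-c_j+tc_ic_l}.$$

The denominator equals $(\rho_i\rho_l-\rho_j)/t$. For $\alpha\in J$ it is nonzero, because $0<\rho_i,\rho_l<1<\rho_j$ by Lemma 2. Substitution in (3.1) gives

$$\zeta_j'-\Gamma_t(\xi')=\rho_j\big(\zeta_j-\Gamma_t(\xi)\big). \tag{3.2}$$

As a function of $t$, the $(i,l)$ term of $\Gamma_t$ has its pole at

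$$\frac{c_j}{|c_i||c_l|}+\frac1{|c_i|}+\frac1{|c_l|}.$$

Among the indices with $\xi_i\ne0$, take the one with the smallest $|c_i|$. The pole of the $(i,i)$ term is then strictly larger than those of all other nonzero terms, and $Q_{ii}\neq0$ by regularity. So $\Gamma_t(\xi)$ is a nonconstant rational function of $t$, and some $\alpha\in J$ has $\Gamma_t(\xi)\ne\zeta_j$. Repeating this shift in (3.1) sends $\xi\to0$ and, by (3.2), $|\zeta_j|\to\infty$. Hence $Z<\eta/8$ after finitely many steps.

By continuity, the same number of steps of (2.3) gives $Z<\eta/4$ for all nearby $(\xi,\zeta)$, all nearby shifts and all small $\epsilon$. Such shifts have positive probability. The set $\{|\xi|=1,\ |\zeta|\le L\}$ is compact. So for small $\delta$ the orbit reaches $Z\le\eta/4$, with a probability that is bounded below uniformly in the start. If it has not already reached $|y|\ge\delta$, Step 1 applies. ∎

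Now we turn to low eigenvectors. At a low local maximum all the exponents (2.4) vanish, so the linearization decides nothing. A flat potential, however, controls the nonlinear step exactly.

**Lemma 5.** *If $x_0$ is not an eigenvector, the event that all limit points of $(x_k)$ are low eigenvectors has probability zero.*

*Proof.* Fix $\delta>0$ small compared with the distances between eigenvectors. We claim that near each low eigenvector, for all sufficiently small $y\neq0$,

$$\mathrm E\log|y'|\ge\log|y|, \tag{3.3}$$

$$\Pr(|y'|>t)\le C|y|/t\quad\text{for all } t\ge\delta, \tag{3.4}$$

$$\Pr(\delta\le|y'|\le4\delta)\ge c|y| . \tag{3.5}$$

Put $\tilde\kappa=y^Tg(y)/|y|^2$, which is within $O(|y|)$ of $[\min\kappa_i,\max\kappa_i]$. Then $|g(y)+\alpha y|\ge|y|\,|\tilde\kappa+\alpha|$. By (2.3), (L1) and (L2),

$$\mathrm E\log|y'|-\log|y|\ \ge\ U(\tilde\kappa)-U(h(y))\ \ge\ 0 .$$

This is (3.3). Next, $c|y|\le|v(y)|\le C|y|$ by regularity. The event in (3.4) forces $|h(y)+\alpha|\le2|v(y)|/t$. The event in (3.5) occurs whenever $|v(y)|/(3\delta)\le|h(y)+\alpha|\le|v(y)|/(2\delta)$. So both bounds follow from (L3).

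Let $\mathcal B$ be the event in the statement. Let $d_k>0$ be the tangent of the angle between $x_k$ and the nearest line spanned by an eigenvector. Call $k$ *close* if $x_k$ is near enough to a low eigenvector for (3.3)–(3.5) to hold. For such $k$ we have $d_k=|y|$, and we put $D_k=|y'|$. If $D_k\le\delta$, then $d_{k+1}=D_k$.

On $\mathcal B$, all large $k$ are close and $d_k\to0$. Also $\delta\le D_k\le4\delta$ occurs only finitely often, since the corresponding compact sets contain no eigenvector. By (3.5) and the conditional Borel–Cantelli lemma, $\sum d_k<\infty$ almost surely on $\mathcal B$. By (3.4) and the same lemma, $D_k>\delta$ then occurs only finitely often.

Fix $k_0$. Let $\tau$ be the first $k\ge k_0$ for which one of the following holds:

* $k$ is not close;
* $\sum_{j=k_0}^kd_j>1$;
* $k>k_0$ and $D_{k-1}>\delta$.

Integrating (3.4) gives $\mathrm E\log^+(|y'|/\delta)\le C_1|y|$ for some constant $C_1$. Together with (3.3), this shows that

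$$Y_k=\sum_{j=k_0}^{\min(k,\tau)-1}\Big(\log\frac{\min(D_j,\delta)}{d_j}+C_1d_j\Big)$$

is a submartingale, given $x_{k_0}$. The logarithms telescope, so $Y_k\le\log(\delta/d_{k_0})+C_1$. Hence $Y_k$ converges almost surely to a finite limit. But on $\mathcal B\cap\{\tau=\infty\}$ we have $Y_k\le\log(d_k/d_{k_0})+C_1\to-\infty$, so this event is null. By the previous paragraph, almost every outcome in $\mathcal B$ has $\tau=\infty$ for some $k_0$. ∎

## 4. Application of random shifts to general symmetric tensors

The lemmas above exclude convergence to the wrong eigenvector. They do not exclude an orbit that wanders forever in some other invariant set. We now show that there is no such trap. For a matrix the iterates would be confined to a Krylov subspace. For $m\ge3$, the quadratic term $Q$ removes this obstruction.

**Lemma 6.** *Assume (S), and assume that every eigenvector is high or low. Suppose $x$ is not an eigenvector. Let $M$ be the closure of the set of points that can be reached from $x$ by finitely many admissible shifts without landing on an eigenvector. Then $M$ contains a high local maximum, or $M=\mathbb S$.*

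*Proof.* The support of $\nu$ has no isolated points. From a given non-eigenvector, only finitely many shifts lead to an eigenvector. So by continuity, $F_\alpha(z)\in M$ whenever $z\in M$, $\alpha$ is admissible and $F_\alpha(z)$ is defined.

Let $p$ maximize $f$ on $M$. By Lemma 2, every such maximizer is an eigenvector. By the definition of $M$, the point $p$ is a limit of other points of $M$.

Suppose $p$ is not a local maximum of $f$ on $\mathbb S$. By Lemma 2, $p$ is high for the uniform law on $J$. Apply Lemma 4 to that law. Points of $M$ arbitrarily near $p$ are carried by shifts in $J$ into a fixed set $\{\delta\le|y|\le C\delta\}$, and $f$ does not decrease on the way. Passing to a limit, this set contains a maximizer of $f$ on $M$. For small $\delta$ it contains no eigenvector, which is a contradiction.

So $p$ is a local maximum. If it is high, we are done. Assume it is low, so that all $\kappa_i$ lie in $I\cap(-\infty,\mu)$. Let $T\subset p^\perp$ be the set of limits of $y^{(l)}/\epsilon_l$, where $\epsilon_l\downarrow0$ and the $y^{(l)}$ are coordinates of points of $M$. This is a closed cone, and it contains a nonzero vector. We make two observations.

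*(i) If $w\in T$ and $\Lambda=\{i:w_i\ne0\}$, then $T$ contains the span of $\{e_i:i\in\Lambda\}$.*

For $z\in I$ with $z<\mu$, the shift $-z$ in (2.3) gives $(K-z)T\subset T$. So for any real numbers $b_i$ and small $\epsilon>0$, the cone $T$ contains

$$\epsilon^{-1}\prod_{i\in\Lambda}(K-\kappa_i+\epsilon b_i)\,w .$$

As $\epsilon\to0$, the coordinate $i\in\Lambda$ of this vector tends to $b_iw_i\prod_{l\in\Lambda\setminus\{i\}}(\kappa_i-\kappa_l)$. These limits can be prescribed arbitrarily.

*(ii) If $0\neq w\in T$ and $t\in\mathbb R$, then $M$ contains the unit vector in the direction of $tp+(K-\mu)w$.*

Take $y=\epsilon_l(w+o(1))$ in $M$ and the admissible shift $\alpha=-\mu+\epsilon_lt$. The next iterate has the direction of

$$(h(y)+\alpha)p+g(y)+\alpha y=\epsilon_l\big(tp+(K-\mu)w+o(1)\big),$$

and $M$ is closed.

By (i), $T$ contains $\pm e_i$ for some $i$. By (ii), $M$ contains the great circle through $p$ and $e_i$. In particular it contains the point with coordinate exactly $\epsilon e_i$. Apply the shift $-\kappa_i+\epsilon t$ to that point. By (2.3),

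$$y'=\frac{\epsilon^2}{\mu-\kappa_i}\big(Q(e_i)+te_i+O(\epsilon)\big),$$

so $Q(e_i)+te_i\in T$. By regularity, we can choose $t$ so that no coordinate of this vector vanishes. Then (i) gives $T=p^\perp$, and (ii) gives $M=\mathbb S$. ∎

**Theorem 1.** *Assume (S), and assume that every eigenvector is high or low. Suppose $x_0$ is not an eigenvector. If there is a high local maximum, then almost surely $x_k$ converges geometrically to one. Otherwise $(x_k)$ is almost surely dense in $\mathbb S$.*

*Proof.* In the first case, let $G$ be the event of geometric convergence to a high local maximum. In the second, let $G$ be the event of visiting a given nonempty open set. It suffices to prove $\Pr(G)=1$, since the sphere has a countable base. Let $\varphi(x)$ be the probability of $G$ when the iteration starts at $x$.

In the first case, $\varphi\ge1/2$ near each high local maximum, by Lemma 3. In the second, $\varphi=1$ on the given open set. By Lemma 6, from each non-eigenvector $x$ some finite sequence of admissible shifts leads into an open set where $\varphi\ge1/2$. Nearby sequences do the same from nearby starts, and they have positive probability. So $\varphi$ is bounded below near $x$, and hence on each compact set of non-eigenvectors. By Lemma 4, $\varphi$ is then also bounded below on a punctured neighborhood of each high eigenvector that is not a local maximum.

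By the Markov property and Lévy's zero-one law,

$$\varphi(x_k)\le\Pr(G\mid x_0,\dots,x_k)\to\mathbf 1_G\quad\text{almost surely}.$$

The orbit almost surely never lands on an eigenvector. So almost surely, if $G$ fails, every limit point is a low eigenvector. By Lemma 5, this has probability zero. ∎

We can now prove the main result. By Lemma 1, its hypotheses on the tensor hold for almost every $\mathcal A$.

**Theorem 2.** *Let $\mathcal A$ be regular, let $B>\beta(\mathcal A)$, and suppose $R>-B$ is not an eigenvalue. Draw the shifts from the arcsine law on $[-R,B]$, and start from any unit vector that is not an eigenvector.*

1. *If $R<\max_{\mathbb S}f$, then with probability one SS-HOPM converges geometrically to a local maximum with eigenvalue greater than $R$.*
2. *If $R>\max_{\mathbb S}f$, then with probability one the iterates are dense in $\mathbb S$.*

*In particular, if $R$ lies between the two largest values of $f$ at local maxima, SS-HOPM converges to a global maximum with probability one.*

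*Proof.* The support of $\nu$ contains an interval above $\beta(\mathcal A)$, so (S) holds. At every eigenpair, $\mu$ and all $\kappa_i$ are at least $-\beta(\mathcal A)>-B$. If $\mu<R$, then (2.2) shows that the eigenvector is low, with $I=(-B,R)$. If $\mu>R$, then $\mu+\alpha\ge\mu-R>0$, and (2.2) gives $U(\kappa)<U(\mu)$ for all $\kappa\in(-B,\mu)$. So the eigenvector is high. Apply Theorem 1. ∎

The threshold is exact. By Lemma 3, each local maximum above $R$ attracts nearby starts with positive probability. A local maximum below $R$ attracts no non-eigenvector start, however close to it and however sharp the maximum. Applying the theorem to $-\mathcal A$ gives the corresponding statement for minima.

## 5. Application to approximately-rank-one symmetric tensors

Let us return to

$$\mathcal A=\lambda a^{\otimes m}+\mathcal E,\qquad \lambda>0,\quad|a|=1 .$$

Here the level $R$ can be fixed in advance. The lower end of the range of shifts can be taken to be O'Hara's stability limit $-\lambda/2$.

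**Theorem 3.** *Draw the shifts from the arcsine law on $[-\lambda/2,\,m\lambda]$. For almost every $\mathcal E$ with $\beta(\mathcal E)\le\lambda/3$, and every start that is not an eigenvector, SS-HOPM converges geometrically to a principal eigenvector with probability one.*

*Proof.* Put $\sigma=\beta(\mathcal E)/(m-1)\le\lambda/6$, so that $|\mathcal Ex^{m-1}|\le\sigma$ on $\mathbb S$. We have $\beta(\mathcal A)\le(m-1)\lambda+\lambda/3<m\lambda$ and $\max f\ge\lambda-\sigma>\lambda/2$. The global maxima are principal eigenvectors, because $f\ge-\sigma$ for even $m$ and $f$ is odd for odd $m$. By Lemma 1 and Theorem 2, it remains to show that every eigenvector with $\mu>\lambda/2$ is a global maximum.

Let $\psi$ be the angle between such an eigenvector and $a$. We may assume $\cos\psi>0$. For even $m$ this follows by changing sign, and for odd $m$ it follows from $\mu>\sigma$. Projecting the eigenvector equation onto $a^\perp$ gives $\mu\sin\psi\le\sigma$. Hence

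$$\sin\psi\le\frac{2}{3(m-1)} .$$

On the spherical cap about $a$ defined by this inequality, $m\sin^2\psi\le1/3$ and $\cos^{m-2}\psi\ge1-(m-2)\sin^2\psi\ge8/9$. So the eigenvalues of the Hessian of $f/m$ on the cap are at most

$$\lambda\cos^{m-2}\psi\,(m\sin^2\psi-1)+\beta(\mathcal E)+\sigma\ \le\ -\tfrac{16}{27}\lambda+\tfrac12\lambda<0 .$$

The cap is geodesically convex, so it contains at most one critical point. It contains a global maximum, by the same projection argument. ∎

The bound on the noise does not involve $n$. For Gaussian noise normalized as in [2], $\beta(\mathcal E)$ stays bounded with high probability as $n\to\infty$. So Theorem 3 applies at a constant signal-to-noise ratio. By Fubini's theorem, almost every realization of the shifts is also a single deterministic schedule that succeeds for almost every pair $(\mathcal E,x_0)$ in this range of noise.

Some genericity is needed. If $\mathcal E$ is supported on $a^\perp$, then no sequence of shifts leaves that hyperplane.

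Our last theorem shows that the flatness of the potential is forced.

**Theorem 4.** *Let $m$ be even, and let $\nu$ be any compactly supported law.*

1. *Suppose $U$ is not constant on any neighborhood of $0$. Then for every $\epsilon>0$ there is a set of $\mathcal E$ of positive measure, with $\beta(\mathcal E)<\epsilon$, on which SS-HOPM fails in the following sense. There are an eigenvector $p$ with $|a^Tp|<\epsilon$ and an open set of starts from which the iterates approach $\{p,-p\}$ with probability at least $1/2$.*
2. *Suppose $U$ is constant on a neighborhood of $0$, and that $\nu$ has no atoms and has support in $(-\lambda/2,\infty)$. Then there is $\epsilon>0$, independent of $n$, with the following property. For almost every $\mathcal E$ with $\beta(\mathcal E)<\epsilon$, SS-HOPM converges to a principal eigenvector with probability one from every start that is not an eigenvector.*

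*Proof.* The function $U$ is upper semicontinuous and finite almost everywhere. Its Poisson integral is $U(z+i\eta)=\mathrm E\log|z+i\eta+\alpha|$, which decreases to $U(z)$ as $\eta\downarrow0$ for every real $z$. In particular, if $U$ is constant almost everywhere on an open interval, it is constant everywhere on that interval.

*Part 1.* Fix a small $r>0$. Since $U$ is not almost everywhere constant on $(-r,r)$, there is a level $\ell$ such that both $\{U>\ell\}$ and $\{U<\ell\}$ meet $(-r,r)$ in sets of positive measure. The second set is open. Choose a point $\kappa_0\in(-r,r)$ in it.

The Hardy–Littlewood maximal function of $\nu$ is finite almost everywhere. So the set

$$W=\Big\{\mu\in(-r,r):\ U(\mu)>\ell,\ \ \sup_{t>0}t^{-1}\Pr(|\mu+\alpha|\le t)<\infty\Big\}$$

has positive measure. Let $\mu_0\in W$ be a density point of $W$. Take a unit vector $b\perp a$, and define $\mathcal E_0$ by

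$$\mathcal E_0x^m=\mu_0(b^Tx)^m+\tfrac m2\kappa_0(b^Tx)^{m-2}\big(|x|^2-(b^Tx)^2\big). \tag{5.1}$$

Then $\beta(\mathcal E_0)=O(r)$, and $(b,\mu_0)$ is an eigenpair of $\lambda a^{\otimes m}+\mathcal E_0$ with all $\kappa_i=\kappa_0$.

Since $\kappa_0\ne\mu_0$, this eigenpair continues smoothly to an eigenpair $(p,\mu)$ for $\mathcal E$ near $\mathcal E_0$. The derivative of $\mu$ in the direction $\mathcal H$ is $\mathcal Hb^m$, so $\mathcal E\mapsto\mu$ is a submersion. Hence $\mu\in W$ on a subset of positive measure of every neighborhood of $\mathcal E_0$. In a small neighborhood we also have $U(\kappa_i)<\ell$ for all $i$. Lemma 3 now applies to $p$.

*Part 2.* Let $U$ be constant on $I=(-r,r)$. By Schwarz reflection, $U(z+i\eta)$ extends harmonically across $I$. Its derivative in $\eta$ is $\mathrm E\,\eta/((z+\alpha)^2+\eta^2)$, which converges weakly to $\pi$ times the law of $-\alpha$ as $\eta\downarrow0$. So $\nu$ has a real-analytic density on $I$. This density does not vanish identically, since otherwise $U''<0$ on $I$. Its zeros are therefore isolated, and every shift in $I$ is admissible. By Lemma 1, we may assume that $\mathcal A$ is regular and that the density does not vanish at $-\mu$ for any eigenvalue $\mu\in I$.

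Consider an eigenvector at angle $\psi$ from $a$. The eigenvector equation and the definition of $K$ give

$$\lambda|\cos\psi|^{m-1}\sin\psi\le\beta(\mathcal E),\qquad |\mu-\lambda\cos^m\psi|\le\beta(\mathcal E),$$

$$|\kappa_i|\le(m-1)\lambda\cos^{m-2}\psi\,\sin^2\psi+\beta(\mathcal E).$$

As $\beta(\mathcal E)\to0$, the first inequality forces $\cos\psi$ or $\sin\psi$ to be small, uniformly in $n$. So all $\kappa_i$ are close to $0$, and $\mu$ is close to $0$ or to $\lambda$.

If $\mu$ is close to $0$, the eigenvector is low. If $\mu$ is close to $\lambda$, then $|\kappa_i+\alpha|<\mu+\alpha$ for all admissible $\alpha$, so the eigenvector is high. It is also principal, by the proof of Theorem 3.

Finally, as observed in [15], the matrix $\lambda(a^Tx)^{m-2}aa^T$ is positive semidefinite for even $m$. So $(\beta(\mathcal E),r)$ contains an ascent interval, and (S) holds. Apply Theorem 1. ∎

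Part 1 rules out every constant shift, every law with finitely many values, and every uniform law on an interval. Part 2 applies, for instance, to $\alpha_k=R\cos\phi_k$ for any $0<R<\lambda/2$, although half of these shifts are negative.

Constant shifts fail for odd $m$ as well, as (5.1) shows.

* If $\alpha\ge0$, take $\mu_0>0$ small and $\kappa_0=0$. Then $b$ is a fixed point with multiplier $\alpha/(\mu_0+\alpha)\in[0,1)$.
* If $\alpha<0$, take $\mu_0=0$ and $\kappa_0\ne0$ small. Then $b\mapsto-b\mapsto b$ is a cycle with multiplier $1-\kappa_0^2/\alpha^2\in(0,1)$.

Both attractors persist for an open set of $\mathcal E$.

## 6. Conclusion

The shift of SS-HOPM can serve as an exact filter for tensor eigenvectors, provided it varies from step to step. Arcsine shifts remove the attraction of every eigenvector below a chosen level and preserve that of every local maximum above it. For generic tensors the iteration has no other trap. For approximately-rank-one tensors this gives convergence to the principal eigenvector with probability one, at a noise level independent of the dimension. For an even number of modes, only laws with a flat potential near zero can do this.

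Our results concern eventual convergence and its final geometric rate. We give no bound on the time spent before the final approach, which may be very long, and we do not claim that random shifts are faster than restarts. Estimating this time remains open. So does the analogue of Theorem 4 for odd $m$, where the sign changes of the iterates alter the exponents (2.4).
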